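\documentclass[12pt,a4paper,oneside,reqno,notitlepage]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[$NP/CLP$ equivalence beyond polyhedra]
{$NP/CLP$ Equivalence beyond Polyhedra: The Exact Loss of Sparsity under Conic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a system of linear constraints and $h$ second-order cone constraints whose sparsest solution has $k$ nonzero entries. We determine exactly how many nonzero entries an $l_p$ minimizer can have for arbitrarily small $p$. The number is $1+\lfloor k^2/4\rfloor$ for $h=1$ and has order $k^{2^h}$ for fixed $h$. It is the same for one linear matrix inequality of order $h+1$. We also show that, among closed convex semialgebraic cones, only the polyhedral ones always preserve the equivalence between $l_0$ minimization and $l_p$ minimization with small $p$.
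\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Many problems of information processing ask for a sparsest point of a nonempty closed set $F\subseteq\R^n$,
\begin{equation}
(P_0)\hspace{15mm}\min_x\|x\|_0\ \ \text{subject to}\ \ x\in F,
\end{equation}
where $\|x\|_0$ is the number of nonzero entries of $x$. A common continuous substitute is
\begin{equation}
(P_p)\hspace{15mm}\min_x\|x\|_p^p=\sum_{i=1}^n|x_i|^p\ \ \text{subject to}\ \ x\in F,
\end{equation}
with $0<p\le1$. For $F=\{x:Ax=b\}$, Peng, Yue and Li \cite{pyl} showed that every solution to $(P_p)$ solves $(P_0)$ once $p$ is small enough, and they called this \emph{$NP/CLP$ equivalence}. A version for bounded polyhedra had been given by Fung and Mangasarian \cite{fm}. Later work estimated the admissible range of $p$ (see, e.g., \cite{wyp}) and carried the equivalence over to linear complementarity problems \cite{cx} and to $l_1$ and $l_\infty$ noise constraints \cite{ycx}. In these equivalence theorems $F$ is a finite union of polyhedra, so that only finitely many extreme points compete. Models in beamforming, robust design and portfolio selection, however, involve second-order cones \cite{lvbl}. This raises the question of how far the theorem of \cite{pyl} extends beyond polyhedra, and of how much sparsity is lost where it does not.

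We answer the question exactly for second-order cone constraints and linear matrix inequalities (LMIs). For integers $h\ge0$ and $N,k\ge1$, put
\begin{equation}\label{eq:N}
\gamma_h(N)=\min_{s\ge1}\Big(s+\sum_{i=1}^{N-1}s^{\,1-2^{\min\{i,h\}}}\Big),\qquad
N_h(k)=\max\{N:\gamma_h(N)\le k\}.
\end{equation}
Let $F$ be given by any number of linear equations and inequalities, together with $h$ second-order cone constraints of any dimensions or one LMI of order $h+1$. Let $k\ge1$ be the optimal value of $(P_0)$. We prove that for small $p$ every solution to $(P_p)$ has at most $N_h(k)$ nonzero entries, whatever $n$ is. We also construct systems in which every solution has exactly $N_h(k)$ nonzero entries, for all $p\in(0,1]$ at once. One has
\[
N_0(k)=k,\qquad N_1(k)=1+\lfloor k^2/4\rfloor,\qquad N_h(k)\asymp k^{2^h}\ \ \text{for fixed }h.
\]
The first identity recovers the theorem of \cite{pyl}. With one cone the equivalence survives up to $k=3$ and can fail from $k=4$ on. With more cones it survives up to $k=2$, while at $k=3$ an LMI of order $O(\log\log n)$ can force $n-3$ nonzero entries. We obtain an equally exact bound for closed sets whose description uses unpenalized auxiliary variables. Finally, we characterize the closed semialgebraic constraint sets that always preserve the equivalence.

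The exponent $2^h$ is familiar in semidefinite programming from Sturm's error bounds \cite{sturm} and from Khachiyan's example of huge solutions (see \cite{pt}), and our examples use the same repeated squaring. The upper bound takes more work. A H\"older error bound lets us delete the tiniest entries of a feasible point at a small absolute error, but that error may enlarge other small entries, to which $\|\cdot\|_p^p$ is very sensitive. Our main tool is a truncation lemma with a small \emph{relative} error in every remaining entry. It draws on facial reduction \cite{bw}, on its staircase form \cite{lp}, and on the observation that polyhedral constraints need not be counted \cite{lmt}. Escape to infinity, which causes the failure here, is also a known source of ill-posedness in low-rank problems \cite{rc,ttv}.

The paper is organized as follows. Section 2 separates a feasible sequence into scales and proves the truncation lemma. Section 3 contains the upper bound, the matching examples and the characterization. Section 4 concludes.

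We write $Z\succeq0$ when the symmetric matrix $Z$ is positive semidefinite. Sequences are indexed by $\nu$, which is usually suppressed. In the proofs the symbols $O$, $o$ and $\asymp$ refer to $\nu\to\infty$, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Since $F$ is closed and the objective is coercive, $(P_p)$ always has a solution.

\section{\textbf{Preliminaries: Scales and Truncations of Feasible Sequences}}

In this section $F$ is a nonempty closed set of the form
\begin{equation}\label{eq:F}
F=\{x\in\R^n:\ \text{there is }\xi\in\R^{n'}\text{ with }M_\ell(1,x,\xi)\succeq0,\ \ell=1,\dots,L\},
\end{equation}
where each $M_\ell$ is a linear map from $\R^{1+n+n'}$ to a space of real symmetric matrices. We call the description \emph{direct} if $n'=0$, in which case $F$ is automatically closed.

\begin{definition}
The \emph{depth} of $M_\ell$ is the largest dimension of the kernel of a nonzero positive semidefinite matrix in its range, and is $0$ if there is no such matrix. The depth of the description (\ref{eq:F}) is the sum of the depths of $M_1,\dots,M_L$.
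\end{definition}

\begin{remark}
An LMI of order $d$ has depth at most $d-1$. Hence linear inequalities contribute nothing, and neither do linear equations, written as pairs of inequalities. A second-order cone constraint $\|w\|_2\le a$, with $w$ and $a$ affine in the variables, is the LMI
\[
\begin{pmatrix}a&w^T\\ w&aI\end{pmatrix}\succeq0 .
\]
A nonzero positive semidefinite matrix of this form has $a>0$, so its kernel has dimension at most $1$. Such a constraint therefore has depth at most $1$.
\end{remark}

We start from a standard decomposition of sequences into dominant directions (compare \cite{dst}).

\begin{lemma}\label{le:flag}
Every sequence of nonzero vectors $z$ in a Euclidean space has a subsequence along which
\begin{equation}\label{eq:flag}
z=\eps_1v_1+\dots+\eps_rv_r,\qquad \eps_j>0,\qquad \eps_{j+1}=o(\eps_j),
\end{equation}
where $v_1,\dots,v_r$ are orthonormal and do not depend on $\nu$.
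\end{lemma}

\begin{proof}
Pass to a subsequence with $z/\|z\|_2\to v_1$, and put $\eps_1=\langle z,v_1\rangle$, which is eventually positive. The remainder $z-\eps_1v_1$ is orthogonal to $v_1$ and is $o(\eps_1)$. If it vanishes infinitely often, keep those terms and stop. Otherwise apply the same step to it in $v_1^\perp$. The dimension drops at each step.
\end{proof}

In (\ref{eq:flag}), a linear functional $f$ satisfies $|f(z)|\asymp\eps_j$ for the least $j$ with $f(v_j)\ne0$. We call this $j$ the \emph{index} of $f$. If there is no such $j$, then $f(z)=0$ and the index is $\infty$. We put $\eps_\infty=0$.

For the rest of this section, $z=(1,x,\xi)$ is a sequence satisfying the constraints in (\ref{eq:F}) and decomposed as in (\ref{eq:flag}). Fix one of the maps $M=M_\ell$, of order $d$, and write
\[
V_j=M(v_j),\qquad Z=M(z)=\sum_j\eps_jV_j\succeq0 .
\]
Define $W_1=\R^d$ and $W_{j+1}=\{w\in W_j:w^TV_jw=0\}$. For $w\in W_j$ we have $0\le w^TZw/\eps_j\to w^TV_jw$. By induction, each $W_j$ is therefore a subspace on which the form $V_j$ is positive semidefinite, with kernel $W_{j+1}$.

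\begin{definition}
An index $j$ is a \emph{pivot} of $M$ if $W_{j+1}\ne W_j$. All pivots of $M$ except the smallest are \emph{secondary}. A secondary pivot of the system is a secondary pivot of some $M_\ell$.
\end{definition}

Choose a basis $e_1,\dots,e_d$ of $\R^d$ that contains a basis of every $W_j$, and express all the forms in it. Put $\pi(a)=j$ if $e_a\in W_j\setminus W_{j+1}$, and $\pi(a)=\infty$ if $e_a\in W_{r+1}$.

\begin{lemma}\label{le:pivot}
The following hold.
\begin{enumerate}
\item[(i)] The principal submatrix of $V_j$ on $\{\pi\ge j\}$ has a positive definite block on $\{\pi=j\}$ and is zero outside this block.
\item[(ii)] If $(V_j)_{ab}\ne0$, then $\eps_j^2=O(\eps_{\pi(a)}\eps_{\pi(b)})$. In particular, the rows with $\pi(a)=\infty$ vanish in every $V_j$.
\item[(iii)] The smallest pivot of $M$ is the least $j$ with $V_j\neq0$. A description of depth at most $h$ has at most $h$ secondary pivots.
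\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates that $V_j$ is positive semidefinite on $W_j$ with kernel $W_{j+1}$. For (ii), the entry $Z_{aa}$ has index $\pi(a)$, the entry $Z_{ab}$ has index at most $j$, and $Z_{ab}^2\le Z_{aa}Z_{bb}$. For (iii), let $j$ be least with $V_j\neq0$. Then $W_j=\R^d$ and $V_j\succeq0$, so $j$ is the smallest pivot, and $\dim W_{j+1}$ is at most the depth of $M$. Each further pivot lowers this dimension.
\end{proof}

\begin{remark}\label{re:schur}
Suppose that a symmetric matrix $Y$, indexed by a disjoint union $I'\cup I''$, is positive definite on $I''$. Suppose that $S$ has a positive definite block on $I'$ and is zero elsewhere. By the Schur complement, $Y+cS$ is positive definite for all large $c$. Either index set may be empty. Given matrices with the staircase structure of Lemma \ref{le:pivot}(i), we can thus build a positive definite combination by choosing positive coefficients in decreasing order of $j$. Each coefficient only has to be large enough, so one choice serves finitely many staircases at once.
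\end{remark}

Call the first $n+1$ coordinates $(x_0,x)$ of $z$ \emph{visible}, where $x_0=1$. Let $g$ be the least index of a visible coordinate, so that $\eps_g\asymp\max\{1,\|x\|_\infty\}$. For a direct description, $g=1$. The next lemma tells us where the sum (\ref{eq:flag}) may be cut.

\begin{lemma}\label{le:cut}
Let $J<r$ be at least the index of $x_0$, and suppose that
\begin{equation}\label{eq:gap}
\eps_g\eps_j=o(\eps_J^2)\quad\text{for every secondary pivot }j>J.
\end{equation}
Put $\rho=\eps_{J+1}/\eps_J$. Then along a subsequence there are points $x'\in F$ such that $x_i'=(1+O(\rho))x_i$ if the coordinate $x_i$ has index at most $J$, and $x_i'=0$ otherwise.
\end{lemma}

\begin{proof}
We first find constants $c_g,\dots,c_J>0$ such that the vector
\begin{equation}\label{eq:zprime}
z'=\sum_{j=g}^J(1+c_j\rho)\,\eps_jv_j
\end{equation}
makes each $M(z')$ positive semidefinite on the corresponding subspace $W_g$.

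If $M$ has no pivot at most $J$, then $V_1=\dots=V_J=0$ and there is nothing to check. Otherwise all its pivots beyond $J$ are secondary. Let $j\le J$, $\pi(a)>J$ and $\pi(b)\ge g$. If $(V_j)_{ab}$ were nonzero, Lemma \ref{le:pivot}(ii) and (\ref{eq:gap}) would give $\eps_J^2=O(\eps_{\pi(a)}\eps_g)=o(\eps_J^2)$. Hence on $W_g$ the forms $V_g,\dots,V_J$ are supported on $E\times E$, where $E=\{a:g\le\pi(a)\le J\}$. It suffices to consider this block. Put
\[
\Delta=\operatorname{diag}\big(\eps_{\pi(a)}^{-1/2}\big)_{a\in E},\qquad T_j=\eps_j\,\Delta\,(V_j)_{E\times E}\,\Delta .
\]
Then $T_j=0$ for $j<g$ by Lemma \ref{le:pivot}(i), and $T_j=O(\rho)$ for $j>J$. As $\sum_jT_j\succeq0$, there is a constant $C>0$ with
\[
\sum_{j=g}^JT_j\succeq-C\rho I .
\]
By Lemma \ref{le:pivot}(ii) the $T_j$ are bounded, so we may assume that $T_j\to\bar T_j$. For $g\le j\le J$, the principal submatrix of $T_j$ on $\{j\le\pi\le J\}$ equals that of $V_j$. The limits therefore have the staircase structure. Remark \ref{re:schur} gives positive constants $c_j$, common to all the LMIs, for which $\sum_{j=g}^Jc_j\bar T_j$ is positive definite. After multiplying them by one large constant, we have $\sum_{j=g}^Jc_jT_j\succeq CI$ for large $\nu$. Thus $\sum_{j=g}^J(1+c_j\rho)T_j\succeq0$, as required.

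By (\ref{eq:zprime}), a visible coordinate of index at most $J$ changes by a factor $1+O(\rho)$ when we pass from $z$ to $z'$, and the other visible coordinates of $z'$ vanish. In particular $z_0'=1+O(\rho)>0$, and $x'=(z_1',\dots,z_n')/z_0'$ has the stated form.

It remains to show that $x'\in F$. This is immediate if $g=1$. In general, fix $\nu$. By Remark \ref{re:schur} there is a combination $\bar v$ of $v_g,\dots,v_r$ such that every $M(\bar v)$ is positive definite on $\{g\le\pi\le r\}$. The same is then true of $M(z'+\tau\bar v)$ for each $\tau>0$. By Remark \ref{re:schur} again, adding suitable multiples of $v_{g-1},\dots,v_1$ makes every matrix positive definite on $\{\pi<\infty\}$. The remaining rows vanish by Lemma \ref{le:pivot}(ii), so all the matrices are now positive semidefinite. The added vectors have no visible part. Hence, for small $\tau$, the visible part of $z'+\tau\bar v$, divided by its zeroth coordinate, gives a point of $F$. Let $\tau\to0$ and use that $F$ is closed.
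\end{proof}

\section{\textbf{Main Results: Loss of Sparsity Between $(P_0)$ and $(P_p)$}}

For descriptions with auxiliary variables we need the following companions of (\ref{eq:N}):
\begin{equation}\label{eq:Nhat}
\hat\gamma_h(N)=\min_{s\ge1}\big(s+(N-1)s^{1-2^h}\big),\qquad
\hat N_h(k)=\max\{N:\hat\gamma_h(N)\le k\}.
\end{equation}
Both $\gamma_h(N)$ and $\hat\gamma_h(N)$ increase to infinity with $N$ and are nonincreasing in $h$. Moreover $\hat\gamma_h(N)\le\gamma_h(N)\le N$, so $k\le N_h(k)\le\hat N_h(k)<\infty$.

We first show that a minimizer can have a very small nonzero entry only if it also has a very large one.

\begin{lemma}\label{le:size}
Let $F$ be a nonempty closed set with a description (\ref{eq:F}) of depth at most $h$, and suppose that $0\notin F$. Let $p\to0$ along a sequence, and let $x$ solve $(P_p)$. Suppose that $x$ has $N$ nonzero entries, of moduli $a_1\ge\dots\ge a_N$, and that $a_i^p\to s_i<\infty$ for each $i$. Then $s_1\ge1$ and
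\[
s_{i+1}\ge s_1^{\,1-2^{h}}\qquad(1\le i<N).
\]
If the description is direct, $h$ may be replaced here by $\min\{i,h\}$.
\end{lemma}

\begin{proof}
Put $t=a_1$. As $F$ is closed and $0\notin F$, the numbers $t$ are bounded away from zero, and so $s_1\ge1$. Fix $i$, and let $\mu=\min\{i,h\}$ in the direct case and $\mu=h$ otherwise. Assume that $s_{i+1}<s_1^{1-2^\mu}$. Put $\eta=a_{i+1}$ and $\Lambda=\ln(t/\eta)$. Then $p\ln t\to\ln s_1$, while $p\Lambda$ has a limit, possibly infinite, that exceeds $2^\mu\ln s_1\ge0$. Consequently
\begin{equation}\label{eq:lstar}
\Lambda\to\infty,\qquad \lambda_*:=\lim\frac{\ln t}{\Lambda}\in[0,2^{-\mu}).
\end{equation}

Choose feasible vectors $z=(1,x,\xi)$. Passing to a subsequence, we may assume that the positions of $a_1,\dots,a_N$ are fixed, that (\ref{eq:flag}) holds, and that the limits
\[
\lambda_j=\lim\frac{\ln(t/\eps_j)}{\Lambda}\qquad(g\le j\le r)
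\]
exist. Since $\eps_g\asymp t$, they satisfy $0=\lambda_g\le\dots\le\lambda_r\le\infty$. Call $\lambda_j$ the \emph{level} of $j$ and of every coordinate of index $j$. The coordinate $x_0$ has level $\lambda_*$, and the coordinate of modulus $\eta$ has level $1$.

Call $\kappa\in(\lambda_*,1)$ \emph{blocked} if $\kappa\in[\lambda_j/2,\lambda_j]$ for a secondary pivot $j\ge g$ with $0<\lambda_j<\infty$. We claim that some $\kappa\in(\lambda_*,1)$ is neither blocked nor a level. With respect to the measure $d\kappa/\kappa$, each interval $[\lambda_j/2,\lambda_j]$ has measure $\ln2$. By Lemma \ref{le:pivot}(iii), the blocked set has measure at most $h\ln2$. By (\ref{eq:lstar}), the interval $(\lambda_*,1)$ has measure greater than $\mu\ln2$, and its measure is infinite if $\lambda_*=0$. This proves the claim when $\mu=h$ or $\lambda_*=0$.

In the remaining case the description is direct, $\mu=i$ and $\lambda_*>0$. The vectors $v_j$ with $\lambda_j<1$ are independent and are supported on the coordinates of level less than $1$. Those coordinates are among $x_0$ and the $i$ largest entries of $x$. So at most $i+1$ indices have level less than $1$. One of them has level $0$ and another has level $\lambda_*$, which leaves at most $i-1$ with level in $(\lambda_*,1)$. Pivots of level at most $\lambda_*$ block nothing, and those of level at least $1$ block only points of $[1/2,1)$. The blocked set thus has measure at most $i\ln2$, and the claim follows.

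Take such a $\kappa$, and let $J$ be the last index with $\lambda_J<\kappa$. Then $x_0$ has index at most $J$, and the coordinate of modulus $\eta$ has a finite index greater than $J$. A secondary pivot $j>J$ has $\lambda_j>\kappa$. As $\kappa$ is not blocked, it has $\lambda_j>2\kappa>2\lambda_J$, which gives (\ref{eq:gap}). Since $\|x\|_p^p$ is bounded, Lemma \ref{le:cut} provides $x'\in F$ with
\[
\|x'\|_p^p\le\|x\|_p^p-\eta^p+O(\rho).
\]
For large $\nu$ we have $\rho\le e^{-(\kappa-\lambda_J)\Lambda}$, whereas $\eta^p=t^pe^{-p\Lambda}\ge\frac12e^{-p\Lambda}$. Because $p\to0$ and $\Lambda\to\infty$, it follows that $\rho=o(\eta^p)$. Hence $\|x'\|_p^p<\|x\|_p^p$ for large $\nu$, contradicting the optimality of $x$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $F$ be a nonempty set with a direct description of depth at most $h$, and let $k\ge1$ be the optimal value of $(P_0)$. There is $p(F)>0$ such that, for $0<p<p(F)$, every solution to $(P_p)$ has at most $N_h(k)$ nonzero entries. Moreover,
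\begin{equation}\label{eq:value}
\liminf_{p\to0}\ \min_{x\in F}\|x\|_p^p\ge\gamma_h(k).
\end{equation}
If auxiliary variables are allowed and $F$ is closed, the same holds with $\hat N_h$ and $\hat\gamma_h$.
\end{theorem}

\begin{proof}
Take any sequence $p\to0$ and any solutions $x$ to $(P_p)$. Comparison with a fixed sparsest point gives $\limsup\|x\|_p^p\le k$. Along a subsequence, therefore, $N=\|x\|_0\ge k$ is constant and the limits $s_i$ of Lemma \ref{le:size} exist. In the direct case that lemma gives
\begin{equation}\label{eq:chain}
k\ge\lim\|x\|_p^p=\sum_{i=1}^Ns_i\ge s_1+\sum_{i=1}^{N-1}s_1^{\,1-2^{\min\{i,h\}}}\ge\gamma_h(N)\ge\gamma_h(k).
\end{equation}
In particular $N\le N_h(k)$. If either assertion failed, we could have chosen the sequence so that no subsequence satisfies (\ref{eq:chain}). With auxiliary variables, replace $\min\{i,h\}$ by $h$.
\end{proof}

For $h=0$ or $k=1$ both bounds on the number of nonzero entries equal $k$, so they cannot be lowered. The next theorem shows that they cannot be lowered in any other case either.

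\begin{theorem}\label{th:lower}
Let $h\ge1$ and $2\le k\le N\le N_h(k)$. There is a set $F\subseteq\R^{N+k}$, described directly by linear equations and at most $h$ three-dimensional second-order cone constraints, with the following properties.
\begin{enumerate}
\item[(i)] The optimal value of $(P_0)$ is $k$, and its solution is unique if $N>k$.
\item[(ii)] For every $p\in(0,1]$, every solution to $(P_p)$ has exactly $N$ nonzero entries, and the optimal value is at most $\gamma_h(N)$.
\end{enumerate}
One LMI of order at most $h+1$ can be used in place of the cone constraints. If auxiliary variables are allowed, all of this holds for a closed set $F$ with $\hat N_h$ and $\hat\gamma_h$ in place of $N_h$ and $\gamma_h$.
\end{theorem}

\begin{proof}
Consider first the direct case. Replacing $h$ by $\min\{h,N-1\}$ does not change $\gamma_h(N)$, so assume that $h\le N-1$. The variables are $x=(t,y_1,\dots,y_{N-1},w_1,\dots,w_k)$, and $y_0$ is an abbreviation for $1-w_1/2$. Impose the equations
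\begin{equation}\label{eq:copies}
w_1=\dots=w_k,\qquad y_h=y_{h+1}=\dots=y_{N-1},
\end{equation}
together with either
\begin{equation}\label{eq:soc}
\begin{pmatrix}t&y_{i-1}\\ y_{i-1}&y_i\end{pmatrix}\succeq0\qquad(i=1,\dots,h),
\end{equation}
or the single inequality
\begin{equation}\label{eq:lmi}
\begin{pmatrix}ht&y_0&\cdots&y_{h-1}\\ y_0&y_1&&\\ \vdots&&\ddots&\\ y_{h-1}&&&y_h\end{pmatrix}\succeq0 ,
\end{equation}
whose blank entries are zero. The $i$th constraint in (\ref{eq:soc}) says that $\|(2y_{i-1},t-y_i)\|_2\le t+y_i$. The matrix in (\ref{eq:lmi}) is the sum of those in (\ref{eq:soc}), padded with zeros, so (\ref{eq:soc}) implies (\ref{eq:lmi}). The argument below applies to both versions.

If $y_0\ne0$, the $2\times2$ principal minors force $t,y_1,\dots,y_{N-1}$ to be positive, and $\|x\|_0\ge N$. If $y_0=0$, then $w_1=\dots=w_k=2$, and the other variables may all be zero. This proves (i).

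Fix $p\in(0,1]$, and let $v$ be the minimum of $\|x\|_p^p$ over the feasible points with $y_0=1$, that is, with $w=0$. For each $s\ge1$, the values
\[
t=s^{1/p},\qquad y_i=t^{\,1-2^{\min\{i,h\}}},\qquad w=0
\]
satisfy (\ref{eq:copies}) and (\ref{eq:soc}), because $ty_i=y_{i-1}^2$ for $1\le i\le h$. Hence $v\le\gamma_h(N)\le k$. The constraints on $(t,y_0,\dots,y_{N-1})$ are positively homogeneous and do not depend on the sign of $y_0$. So every feasible point with $y_0\ne1$ satisfies
\[
\|x\|_p^p\ge v|y_0|^p+k2^p|1-y_0|^p>v\big(|y_0|^p+|1-y_0|^p\big)\ge v .
\]
Every solution to $(P_p)$ thus has $y_0=1$ and $w=0$, and so has exactly $N$ nonzero entries. This proves (ii).

When auxiliary variables are allowed, keep the given $h$, use $y_1,\dots,y_{N+h-2}$ with $y_h=\dots=y_{N+h-2}$, and declare $y_1,\dots,y_{h-1}$ auxiliary. Since $y_{i-1}^2\le hty_i$, the auxiliary variables stay bounded when the others do, so $F$ is closed. The trial points above now have cost $s+(N-1)s^{1-2^h}$, and the rest of the proof is unchanged.
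\end{proof}

Taking $N=N_h(k)$ shows that the first assertion of Theorem \ref{th:upper} is sharp. Taking $N=k$ shows that (\ref{eq:value}) is sharp.

\begin{remark}
Let $h\ge1$, $k\ge2$ and $q=2^h$. The condition $\hat\gamma_h(N)\le k$ says that $N-1\le(k-s)s^{q-1}$ for some $s\ge1$. The right side is largest at $s=k(q-1)/q$, so
\[
\hat N_h(k)=1+\big\lfloor(q-1)^{q-1}(k/q)^q\big\rfloor .
\]
In particular $N_1(k)=\hat N_1(k)=1+\lfloor k^2/4\rfloor$. At the same $s$, the expressions minimized in (\ref{eq:N}) and (\ref{eq:Nhat}) differ by at most $h/s$. Hence $N_h(k)\ge(k/q-h/s)s^{q-1}$, and $N_h(k)/\hat N_h(k)\to1$ as $k\to\infty$ with $h$ fixed.

Since $s+1/s\ge2$, we have $N_h(2)=2$ for all $h$. The choice $s=2$ gives $\gamma_2(6)\le3$, so $N_h(3)\ge6$ for $h\ge2$. Therefore \emph{the equivalence holds for all direct descriptions of depth at most $h$ and minimal sparsity $k$ if and only if $h=0$, or $k\le2$, or $(h,k)=(1,3)$.}

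Finally, $\sum_{i\ge1}2^{1-2^i}<2/3$, so the choice $s=2$ also gives $N_h(3)\ge2^{2^h}/6$. For each $n\ge7$, linear equations and one LMI of order at most $1+\lceil\log_2\log_2(6n)\rceil$ can thus produce a unique sparsest point with $3$ nonzero entries, while every $l_p$ minimizer, for every $p\in(0,1]$, has $n-3$.
\end{remark}

\begin{example}\label{ex:one}
For $h=1$ and $k=4$, the construction is the subset of $\R^9$ given by
\[
y_1=\dots=y_4,\qquad w_1=\dots=w_4,\qquad \|(2-w_1,\ t-y_1)\|_2\le t+y_1 .
\]
Its unique sparsest point is $(0;0,0,0,0;2,2,2,2)$, of cost $4\cdot2^p$. For every $p\in(0,1]$, the unique solution to $(P_p)$ is
\[
\big(2^{1/p};\ 2^{-1/p},2^{-1/p},2^{-1/p},2^{-1/p};\ 0,0,0,0\big),
\]
of cost $4$. It has five nonzero entries, and the two supports are disjoint.
\end{example}

\begin{remark}
The exponential growth in Example \ref{ex:one} is unavoidable. If $s_1=1$, then (\ref{eq:chain}) gives $N\le k$. So in the setting of Theorem \ref{th:upper}, any sequence of minimizers that are not sparsest, with $p\to0$, has $\liminf\|x\|_\infty^p>1$. What breaks down beyond polyhedra is thus the first step of \cite{pyl}, which confines all minimizers to a ball independent of $p$.

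We note that the particular radius $n\|A^T(AA^T)^{-1}b\|_\infty$ given in \cite[Remark 1]{pyl} is too small even for linear systems. For $x_1+10x_2+10x_3=1$, $x_2=x_3$, it equals $30/201$, while the minimizer for $p\le1/5$ is $(1,0,0)$. The statement of the theorem of \cite{pyl} is unaffected, as the case $h=0$ of Theorem \ref{th:upper} confirms.
\end{remark}

We now show that the failure is not special to second-order and semidefinite cones. Say that a nonempty closed set $D\subseteq\R^m$ \emph{preserves the equivalence} if, for every $n$ and every nonempty set
\begin{equation}\label{eq:FD}
F=\{x\in\R^n:Ax=b,\ Bx+c\in D\},
\end{equation}
all solutions to $(P_p)$ solve $(P_0)$ when $p$ is small enough, depending on $F$. We use three classical facts.
\begin{enumerate}
\item[(a)] If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_1$ vanishes wherever $f_2$ does, then $|f_1|\le C|f_2|^\alpha$ for some $C,\alpha>0$ (\L ojasiewicz's inequality \cite[Section 2.6]{bcr}).
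\item[(b)] A semialgebraic function of $t$ that tends to $0$ as $t\to\infty$ is $O(t^{-\alpha})$ for some $\alpha>0$. Indeed, it is continuous for large $t$, and (a) applies in the variable $1/t$.
\item[(c)] A closed convex cone in $\R^m$ is polyhedral if and only if all its linear images are closed (Mirkil \cite{mirkil}; see also \cite{klee}).
\end{enumerate}
The next lemma is an instance of the usual exact penalty argument.

\begin{lemma}\label{le:loj}
Let $F$ be nonempty, closed and semialgebraic, and let $k\ge1$ be the optimal value of $(P_0)$. If $F$ has positive distance from $\{x:\|x\|_0<k\}$, then for small $p$ every solution to $(P_p)$ solves $(P_0)$.
\end{lemma}

\begin{proof}
Otherwise take $p\to0$ and solutions $x$ with $\|x\|_0>k$. On $F$, the $k$th largest modulus of an entry is at least some $\delta>0$. If $R$ bounds the entries of one sparsest point, then
\[
\|x\|_\infty\le\big(kR^p-(k-1)\delta^p\big)^{1/p}\longrightarrow R^k\delta^{1-k}.
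\]
So we may assume that $x\to\bar x\in F$. As $\|\bar x\|_0\le\liminf\|x\|_p^p\le k$, the support $S$ of $\bar x$ has $k$ elements. Put $\eta=\max_{i\notin S}|x_i|$, so that $\eta>0$ and $\eta\to0$. Apply (a), on the intersection of $F$ with a large closed ball, to the distance from the points of this intersection that are supported in $S$. We obtain $x'\in F$, supported in $S$, with $\|x'-x\|_2=O(\eta^\alpha)$. The entries in $S$ stay away from zero, so $\|x'\|_p^p\le\|x\|_p^p-\eta^p+O(\eta^\alpha)$. For large $\nu$ this contradicts optimality.
\end{proof}

\begin{theorem}\label{th:char}
A nonempty closed semialgebraic set $D$ preserves the equivalence if and only if all its linear images are closed. In particular, a closed convex semialgebraic cone preserves the equivalence if and only if it is polyhedral.

If such a cone is not polyhedral, there are $\alpha,c_0>0$ with the following property. For every large $k$, some set (\ref{eq:FD}) has minimal sparsity $k$, while for all small $p$ every solution to $(P_p)$ has at least $c_0k^{1+\alpha}$ nonzero entries.
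\end{theorem}

\begin{proof}
Suppose that all linear images of $D$ are closed. By projecting along an affine subspace, we see that any affine subspace at distance zero from $D$ meets $D$. Let $F$ be as in (\ref{eq:FD}), let $U$ be a coordinate subspace, and suppose that $\operatorname{dist}(x,U)\to0$ along a sequence in $F$. Since $Ax=b$, linear algebra shows that $U'=\{u\in U:Au=b\}$ is nonempty and that $\operatorname{dist}(x,U')\to0$. Then $BU'+c$ is at distance zero from $D$, so it meets $D$, and $U$ meets $F$. Hence every coordinate subspace of dimension less than $k$ has positive distance from $F$, and Lemma \ref{le:loj} applies. The case $k=0$ is trivial.

Conversely, let $P:\R^m\to\R^l$ be linear, and let $\bar y$ lie in the closure of $P(D)$ but not in $P(D)$. Put $\varphi(z)=Pz-\bar y$, which has no zero on $D$. Apply (b) to the function $\min\{\|\varphi(z)\|_\infty:z\in D,\ \|z\|_\infty\le t\}$, and take $t=s^{1/p}$ with $s>1$ fixed. For some $\alpha>0$ independent of $s$, we obtain points $z(p)\in D$ with
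\begin{equation}\label{eq:trial}
\|z(p)\|_p^p\le ms,\qquad \limsup_{p\to0}\|\varphi(z(p))\|_p^p\le ls^{-\alpha}.
\end{equation}

Fix $z^0\in D$. Choose $s>1$ with $ls^{-\alpha}\le1/4$, and an integer $Q>2ms$. Let $x$ consist of $z\in\R^m$, of $2Q$ copies of $y\in\R^l$, of $2Q$ copies of $u\in\R$, and of $3Q$ copies of $w\in\R$. Impose
\[
z\in D,\qquad u+w=1,\qquad y=\varphi(z)-w\varphi(z^0).
\]
This set has the form (\ref{eq:FD}). The point with $u=0$ and $z=z^0$ has at most $m+3Q<4Q$ nonzero entries. A point with $u\ne0$ has $w\ne0$ or $y\ne0$, so it has at least $4Q$ nonzero entries. Every sparsest point thus has $w=1$ and cost at least $3Q$. By (\ref{eq:trial}), the points with $w=0$ and $z=z(p)$ have cost at most $ms+Q/2+2Q+o(1)$, which is less than $3Q$ for small $p$. So $D$ does not preserve the equivalence. The statement about polyhedral cones follows from (c).

Finally, let $D$ be a nonpolyhedral closed convex semialgebraic cone, and take $P$ and $\bar y$ as above. For large $k$ put $s=k/(3m)$ and $Q=\lfloor ks^\alpha/(3l)\rfloor\ge k$. Let $x$ consist of $z$, of $Q$ copies of $y$ and of $k$ copies of $w$, subject to
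\[
z\in D,\qquad y=Pz-(1-w)\bar y .
\]
If $w<1$, then $y\ne0$, since otherwise $\bar y=P(z/(1-w))\in P(D)$. So every feasible point has at least $k$ nonzero entries, and $(z,y,w)=(0,0,1)$ has exactly $k$. By (\ref{eq:trial}), the optimal value of $(P_p)$ is at most $2k/3+o(1)$. For small $p$, every solution therefore has $|w|<1$, and hence at least $Q\ge c_0k^{1+\alpha}$ nonzero entries.
\end{proof}

\begin{remark}
These are worst-case results. By Lemma \ref{le:loj}, failure on a closed convex semialgebraic set $F$ requires a coordinate subspace that is at distance zero from $F$ without meeting it. The origin then lies on the boundary of a coordinate projection of $F$. Boundaries of convex sets have measure zero, so the equivalence holds for almost every translate of $F$, with a threshold that depends on the translate.
\end{remark}

\section{\textbf{Conclusions}}

Among closed convex semialgebraic cones, $NP/CLP$ equivalence holds without exception only for the polyhedral ones. Under second-order cone and semidefinite constraints a weaker guarantee remains, and we have found its exact form: for small $p$ the minimizers have at most $N_h(k)$ nonzero entries, or $\hat N_h(k)$ for closed sets described with auxiliary variables. The guarantee does not depend on the dimension or on the number of linear constraints, but each additional second-order cone squares its order of growth in $k$. Our upper bound is proved by compactness and gives no estimate of the threshold $p(F)$. Finding such an estimate, and finding the exact loss of sparsity for other families such as hyperbolicity cones, are left open.

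\end{document}
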